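# From the local resolvent to ergodic eigenvectors: the Anderson model with Cauchy-tailed disorder on every expander

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Anderson model on an arbitrary sequence of bounded-degree expanders with $N$ sites. The on-site energies are independent, with a bounded density that dominates a multiple of the Cauchy density. The graphs are deterministic and the disorder strength is arbitrary. Suppose that the imaginary part of the local resolvent survives the usual limit, $N\to\infty$ followed by $\eta\to0$. We prove that the local resolvent then has no cross-over at any scale $\eta\gg1/N$. At such energies the eigenvectors are ergodic, in the sense that all but an arbitrarily small fraction of them spread their weight over order $N$ sites. At the remaining energies the weight of a typical eigenvector is carried by $o(N)$ sites. One of the two non-ergodic delocalised phases distinguished by Facoetti, Vivo and Biroli is therefore impossible in these models. We also prove that the order parameter is continuous in the energy, including at every mobility edge.

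---

Can a quantum state be delocalised and still occupy a vanishing fraction of the available space? The question arose from the description of many-body localisation as an Anderson problem in Fock space [1], and it has been debated mostly on random regular graphs [2–5].

Facoetti, Vivo and Biroli [6] approached it by following the local resolvent while its imaginary regulator $\eta$ goes to zero together with $1/N$. They ended by distinguishing two scenarios. In the first, realised by the Rosenzweig–Porter model [7,8], the typical imaginary part of the local resolvent vanishes for large $N$. In the second, proposed in Ref. [4], it stays of order one, but the local density of states stops being smooth below a scale $\eta_c\gg1/N$. The second scenario is invisible in the usual order of limits. Where it occurs, no calculation in that limit can establish ergodicity. Excluding it must involve the global geometry, since non-ergodic extended states are predicted on the finite Cayley tree [9].

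Rigorous work has addressed parts of this question. Anantharaman and Sabri [10] deduce quantum ergodicity from absolutely continuous spectrum on locally tree-like expanders. Their test functions do not depend on the eigenvector, so a well-scattered support of $N^D$ sites, $D<1$, is not excluded. Liu and Lopatto [11] obtain a mobility edge on random regular graphs, with delocalisation measured by averages over energy windows. Results at the scale of the level spacing have recently been obtained at weak disorder [12,13].

In this work we exclude the second scenario on every bounded-degree expander, at every disorder strength and up to the mobility edge, provided the disorder has a Cauchy component. The graphs need not be random or locally tree-like.

We attach absorbing leads to a random set of sites and close them until only a bounded number remain. The link between absorption and Cauchy disorder is due to Lloyd [14]. The formula for closing a lead, and its mean effect on the associated electrical network, appear in Ref. [15], where they serve to prove planar localisation. Following such a network while the disorder is revealed adaptively is the strategy of the weak-disorder work [16]; see also Ref. [17].

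Two steps are new here. We show that a well-connected network of weak links stays so, using a functional that decreases on average whichever lead is closed. We then show, with no small parameter, that a non-vanishing local density of states on an expander produces such a network.

## The Anderson model on an expander

We consider graphs with $N\to\infty$ sites and degrees at most $d$, such that for some fixed $h>0$

$$
\text{every set } X \text{ with } |X|\le N/2 \text{ has at least } h|X| \text{ outgoing edges.}\tag{1}
$$

The Hamiltonian is $H=\operatorname{diag}(a_x)+V$, where $V$ is the adjacency matrix. The $a_x$ are independent, with a fixed density $\varrho$ satisfying

$$
\frac{c_0}{\pi(1+a^2)}\le\varrho(a)\le C_0\tag{2}
$$

for some $c_0\in(0,1/2]$. This covers Cauchy disorder of any width. It also covers any bounded density mixed with an arbitrarily small proportion of a Cauchy density.

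Let $G(z)=(H-z)^{-1}$ and $\eta=\operatorname{Im}z$. We write $\langle\cdot\rangle$ for the average over the randomness and over a uniformly chosen site $x$. Probabilities involving an unspecified site $x$ include this choice. The order parameter is

$$
m(z)=\lim_{N\to\infty}\big\langle\min\big(1,\operatorname{Im}G_{xx}(z)\big)\big\rangle,\qquad \eta>0 .
$$

By equicontinuity the limit exists for all $z$ along a subsequence, to which we restrict. If the graphs converge locally no subsequence is needed, and $m$ is the corresponding average on the infinite graph.

Let $\lambda_j,\psi_j$ be the eigenvalues, which are almost surely simple, and the normalised eigenvectors. The weight carried by large components at energies in $I$ is

$$
w_N^{>}(I,K)=\frac1N\,\mathbb E\sum_{j:\lambda_j\in I}\ \sum_x\psi_j(x)^2\,\mathbf 1\{N\psi_j(x)^2>K\}.
$$

We define $w_N^{\le}$ with the opposite inequality. The sum of the two is the mean fraction of eigenvalues in $I$. It stays bounded away from zero if $I$ has positive measure, as noted after eq. (19).

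## The delocalised phase

**Theorem.** *Assume (1) and (2).*

*(i) The function $m$ extends continuously to the real axis. In particular $\mathcal D=\{E\in\mathbb R:m(E)>0\}$ is open, and $m$ vanishes at its boundary.*

*(ii) For $E\in\mathcal D$ and $b>0$ there are $r>0$ and $K<\infty$ such that, for all large $N$,*

$$
\big\langle\min\big(1,|G_{xx}(z)-G_{xx}(z')|\big)\big\rangle\le b
$$

*whenever $z,z'$ lie within distance $r$ of $E$ and have imaginary parts at least $K/N$.*

*(iii) For every bounded Borel set $I$,*

$$
\lim_{K\to\infty}\limsup_{N\to\infty}w_N^{>}(I\cap\mathcal D,K)=0,
\qquad
\lim_{N\to\infty}w_N^{\le}(I\setminus\mathcal D,K)=0\quad\text{for every }K .
$$

Part (ii) says that in $\mathcal D$ all the scaling limits $\eta=N^{-\delta}$, $0<\delta<1$, agree with the usual limit.

To read part (iii), note that the small components of an eigenvector contribute at most $K\delta$ to any set of $\delta N$ sites. In $\mathcal D$, therefore, most eigenvectors have little weight on *every* such set when $\delta$ is small. This is ergodicity in the sense of the support set [3]. Outside $\mathcal D$ the weight sits on the large components, of which there are at most $N/K$.

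For an explicit example take $(k+1)$-regular expanders of diverging girth, such as the Ramanujan graphs of Ref. [18], with Cauchy disorder of width $W$. Aizenman and Warzel [19] proved that on the limiting tree $\operatorname{Im}G_{xx}(E+i0)>0$ almost surely, for almost every $E$ at which the Lyapunov exponent is below $\log k$. For Cauchy disorder this condition reads

$$
\frac{E^2}{(k+1)^2}+\frac{W^2}{(k-1)^2}<1 .
$$

The Theorem gives ergodic eigenvectors on these deterministic graphs throughout this region.

## Leads and local resolvent statistics

Given a set $A$ of sites, called *leads*, let $H^A$ be $H$ with $a_x$ replaced by $-i$ for $x\in A$. For $\eta\ge0$ put

$$
G^A=(H^A-z)^{-1},\qquad S^A=1+2i\,G^A|_{A\times A}.
$$

At a fixed real energy these inverses exist almost surely, because the determinants are non-zero polynomials in the remaining $a_x$. Both matrices are symmetric. The Ward identity

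$$
\operatorname{Im}G^A=(G^A)^*(\mathbf 1_A+\eta)\,G^A\tag{3}
$$

shows that $S^A$ is a contraction, and that it is unitary when $\eta=0$.

We use two facts about $A'\subset A$.

- **Rank bound.** The matrix $S^{A'}-S^A|_{A'\times A'}$ has rank at most $|A\setminus A'|$, hence trace norm at most $2|A\setminus A'|$.
- **Martingale property.** Averaging $S^{A'}$ over independent standard Cauchy values of $a_y$, $y\in A\setminus A'$, gives $S^A|_{A'\times A'}$. Indeed $S^{A'}$ is bounded and analytic in each $a_y$ in the lower half-plane.

By (2) we can construct the $a_x$ from independent pairs $(U_x,a_x)$. Here $U_x$ is uniform on $[0,1]$, and given any value $U_x\le c_0$ the variable $a_x$ is standard Cauchy. For $0\le p\le c_0$ let $A_p=\{x:U_x\le p\}$.

Define the self-energy $\Sigma_x=\Sigma_x(p,z)$, the local resolvent $g_x$, the reflection amplitude $r_x$ and the transmission $\tau_x$ by

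$$
g_x=G^{A_p\setminus\{x\}}_{xx}=\frac1{a_x-\Sigma_x},\qquad
r_x=S^{A_p\cup\{x\}}_{xx}=\frac{\Sigma_x-i}{\Sigma_x+i},\qquad \tau_x=1-|r_x|^2 .
$$

The self-energy is independent of $(U_x,a_x)$, and $\operatorname{Im}\Sigma_x\ge0$. Integrating over $a_x$ gives

$$
\mathbb E[\operatorname{Im}g_x\mid\Sigma_x]\le\pi C_0,\qquad \mathbb P(|g_x|>R\mid\Sigma_x)\le 2C_0/R .\tag{4}
$$

Put $\chi_x=|1-(a_x+i)g_x|$, and let primes denote another value of $(p,z)$. Then

$$
\operatorname{Im}g_x=\tfrac14\chi_x^2\tau_x\le4/\tau_x,\qquad |g_x-g_x'|=\tfrac12\chi_x\chi'_x\,|r_x-r_x'| .\tag{5}
$$

Both $\chi_x$ and $1/\chi_x\le1+|a_x+i|$ are tight, uniformly in all parameters. Smallness in probability can therefore be passed between $\operatorname{Im}g_x$ and $\tau_x$, and from differences of $r_x$ to differences of $g_x$.

Finally, (3) bounds the trace norm of $\partial_zS^A$ by $2\|\mathbf 1_AG^A\|_{\rm HS}^2\le2\operatorname{Tr}\operatorname{Im}G^A$. Integrating from a real $E$ to $z$, with $\eta>0$, and using (4), we get

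$$
\mathbb E\,\|S^{A_p}(z)-S^{A_p}(E)\|_1\le CN|z-E| .\tag{6}
$$

## Closing the leads

The graph plays no role in this section or the next. A *state* is a unitary matrix $S=S^A$ obtained as above from some real symmetric matrix at a real energy. We write $n=|A|$. A state defines an electrical network with conductances $P_{xy}=|S_{xy}|^2$ for $x\ne y$ and $P_{xx}=0$. We put

$$
\tau_x=\sum_yP_{xy}=1-|S_{xx}|^2,\qquad
\mathcal E(f)=\frac12\sum_{x,y}P_{xy}(f_x-f_y)^2,\qquad \operatorname{cut}(B)=\mathcal E(\mathbf 1_B).
$$

To *close* a lead $v$ is to replace its $-i$ by a fresh standard Cauchy variable $a_v$. The rank-one resolvent formula gives the new state

$$
S'_{xy}=S_{xy}+wS_{xv}S_{vy},\qquad w=\frac1{\zeta-S_{vv}},\qquad\zeta=\frac{a_v-i}{a_v+i}.
$$

If $\tau_v=0$ the remaining entries do not change, and the estimates below are trivial. Otherwise, since $\zeta$ is uniform on the unit circle,

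$$
\mathbb Ew=0,\qquad\mathbb E|w|^2=1/\tau_v,\qquad|w|\le2/\tau_v .\tag{7}
$$

Let $\nu_x=P_{xv}/\tau_v$, which is a probability vector, and let $D=\operatorname{diag}(S_{xv}/\sqrt{\tau_v})$. On $A\setminus\{v\}$, diagonal included,

$$
|S'_{xy}|^2=|S_{xy}|^2+\tau_v\nu_x\nu_y+\Delta_{xy},\qquad
\Delta=2\operatorname{Re}(\tau_vw\,D\bar SD)+(|\tau_vw|^2-\tau_v)\,\nu\nu^T,\tag{8}
$$

and $\mathbb E\Delta=0$. By unitarity $\mathcal E(f)=\|f\|^2-\sum_{x,y}|S_{xy}|^2f_xf_y$. Hence, if $\tilde f$ extends $f$ by $\tilde f_v=\sum_x\nu_xf_x$,

$$
\mathcal E'(f)=\mathcal E(\tilde f)-f^T\Delta f .\tag{9}
$$

On average, closing a lead is the star–mesh transformation of the network.

A *procedure* closes leads one at a time. It chooses the next lead, or stops, using only the past and independent auxiliary randomness. For parameters $t,\alpha>0$ define

$$
J_x=\sum_yP_{xy}^{1+\alpha},\qquad\Psi=\sum_xJ_x,\qquad
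\Phi=\Psi+\frac18\sum_x\big(|S_{xx}|-\sqrt{1-t}\,\big)_+^2 .
$$

The next lemma allows us to close troublesome leads whenever we wish.

**Lemma 1.** *For each $t\in(0,1/4]$ there is $\alpha=\alpha(t)\in(0,1/3]$ such that every procedure, started from any state, satisfies*

$$
\mathbb E\,\Phi_{\rm end}\le\Phi,\qquad
\mathbb E\sum_{v\ \rm closed}J_v\le8\Phi,\qquad
\sum_x\mathbb E\,|S^{\rm last}_{xx}-S_{xx}|^2\le8\Phi .
$$

*Here $J_v$ is evaluated just before $v$ is closed, and $S^{\rm last}_{xx}$ is the last value taken while $x$ is open.*

*Proof.* Close one lead $v$, and write $\tau=\tau_v$ and $\hat J=\tau^{-\alpha}J_v=\tau\sum_x\nu_x^{1+\alpha}$. Then $J_v\le\hat J\le\tau$. The diagonal entries have centred increments of total variance $\tau\|\nu\|^2\le\hat J$. It is therefore enough to prove $\mathbb E\Phi'\le\Phi-\hat J/8$.

For $x\ne y$ let $\mu_{xy}=\mathbb EP'_{xy}=P_{xy}+\tau\nu_x\nu_y$. By (7) and (8), $\operatorname{Var}P'_{xy}\le8\nu_x\nu_y\mu_{xy}$. Concavity of $X^\alpha$ gives $X^{1+\alpha}\le X\big(\mu^\alpha+\alpha\mu^{\alpha-1}(X-\mu)\big)$, so

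$$
\mathbb E(P'_{xy})^{1+\alpha}\le\mu_{xy}^{1+\alpha}+8\alpha\nu_x\nu_y\mu_{xy}^\alpha
\le P_{xy}^{1+\alpha}+e^{9\alpha/\tau}\,\tau^{-1}P_{xv}P_{vy}\,\mu_{xy}^\alpha .
$$

Put $b^v_x=P_{xv}^{(1+\alpha)/2}$ and $M_v=\sum_{x\ne y}b^v_x\mu_{xy}b^v_y$. The row sums of $\mu$ are at most one, so $M_v\le\|b^v\|^2=J_v$. Moreover

$$
P_{xv}P_{vy}\,\mu_{xy}^\alpha=(b^v_x\mu_{xy}b^v_y)^\alpha\big[(P_{xv}P_{vy})^{1+\alpha/2}\big]^{1-\alpha},
\qquad\Big(\sum_xP_{xv}^{1+\alpha/2}\Big)^2\le\tau J_v .
$$

We sum over $x\ne y$ with Hölder's inequality. Each term of the second sum in $\Phi$ is a squared distance to a disc, so its mean grows by at most the variance of the increment. With $\Lambda(\tau)=e^{9/\tau}/\tau$ we obtain

$$
\mathbb E\Phi'\le\Phi-2J_v+\big(\Lambda(\tau)M_v\big)^\alpha J_v^{1-\alpha}+\tfrac18\tau\|\nu\|^2 .\tag{10}
$$

Let $\tau_0=t^2/1000$ and choose $\alpha\le1/3$ with $\Lambda(\tau_0)^\alpha\le4/3$. If $\tau\ge\tau_0$, then $J_v\ge3\hat J/4$, and (10) gives $\mathbb E\Phi'\le\Phi-\hat J/2+\hat J/8$.

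If $\tau<\tau_0$, we use instead that the Hessian of $|\cdot|^{2+2\alpha}$ is bounded by $12$ on the unit disc. This gives $\mathbb E\Psi'\le\Psi+6\tau$. Closing $v$ removes its own term from the second sum in $\Phi$, and that term contributes at least $t^2/128$. Thus

$$
\mathbb E\Phi'\le\Phi+6\tau+\tau/8-t^2/128\le\Phi-\tau/8 .\qquad\square
$$

We next show that the star–mesh rule holds approximately for all bounded test functions at once. The Gaussian smoothing in the proof is the PAC-Bayesian device of statistics [20].

**Lemma 2.** *Suppose $\Phi\le sn$ with $1/n\le s\le1$, for some $t$ and $\alpha=\alpha(t)$. For any procedure there is a random $Z\ge0$ with $\mathbb EZ\le Cs^{1/8}n$, $C$ absolute, such that the following holds. At every stage, each $[-1,1]$-valued function $f$ on the open leads has an extension $\tilde f\in[-1,1]^A$ whose initial energy satisfies*

$$
\mathcal E_{\rm current}(f)\ge\mathcal E(\tilde f)-Z .
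$$

*Proof.* Let $\Delta_j$ be the matrix (8) of the $j$-th closing, extended by zero. Iterating (9) backwards, it suffices to bound $\sum_{j\le k}f^T\Delta_jf$ uniformly in $k$ and in $f\in[-1,1]^A$.

For such $f$ we have $\|Df\|\le1$. Also $\|D\|_{\rm HS}=1$ and $\|D\|^2=\max_x\nu_x$. Hence

$$
|f^T\Delta_jf|\le8,\qquad
\max\big(\|\Delta_jf\|^2,\|\Delta_j\|_{\rm HS}^2\big)\le y_j:=(4|\tau_vw|+\tau_v)^2\max_x\nu_x .
$$

Write $\mathbb E_j$ for the average over the $j$-th phase $\zeta$. Then $\mathbb E_jy_j\le34\max_xP_{xv}\le34J_v^{1/2}$. Lemma 1 gives $\mathbb E\sum_jy_j\le Cs^{1/2}n$.

Let $\sigma=s^{-1/8}$. For $\xi\in\mathbb R^A$ put $X_j=\sigma^{-1}(\xi^T\Delta_j\xi-\sigma^2\operatorname{Tr}\Delta_j)$. Since $\mathbb E_jX_j=0$ and $e^{x-x^2/2}\le1+x+x^2/2$,

$$
\mathcal M_k(\xi)=\exp\sum_{j\le k}\Big(X_j-\tfrac12X_j^2-\tfrac12\mathbb E_jX_j^2\Big)
$$

is a supermartingale. So is its average $\overline{\mathcal M}_k$ over $\xi\sim\mathcal N(0,\sigma^2)$. The maximal inequality gives $\mathbb E\sup_k\log\overline{\mathcal M}_k\le1$.

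Shifting the Gaussian and applying Jensen's inequality, we have for every $f$

$$
\int\log\mathcal M_k\;d\mathcal N(f,\sigma^2)\le\log\overline{\mathcal M}_k+\frac{n}{2\sigma^2}.
$$

Under $\mathcal N(f,\sigma^2)$ the variable $X_j$ has mean $\sigma^{-1}f^T\Delta_jf$ and second moment

$$
\sigma^{-2}\big[(f^T\Delta_jf)^2+4\sigma^2\|\Delta_jf\|^2+2\sigma^4\|\Delta_j\|_{\rm HS}^2\big]\le\sigma^{-2}(64+6\sigma^4y_j).
$$

We may therefore take

$$
Z=65\,n/\sigma+3\sigma^3\sum_j(y_j+\mathbb E_jy_j)+\sigma\sup_k\log\overline{\mathcal M}_k .
$$

Each of the three terms has mean at most $Cs^{1/8}n$. $\square$

## Stability of a well-connected network

Call $\mathcal C\subset A$ a *$\phi$-core* if

$$
\sum_{x\in B,\ y\in\mathcal C\setminus B}P_{xy}\ge\phi|B|\qquad\text{for all }B\subset\mathcal C\text{ with }|B|\le|\mathcal C|/2 .
$$

Since $\tau_x\le1$, Cheeger's inequality then gives

$$
\mathcal E(f)\ge\frac{\phi^2}2\min_c\sum_{x\in\mathcal C}(f_x-c)^2 .\tag{11}
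$$

Cores are produced by a standard pruning argument (compare Ref. [21]).

**Lemma 3.** *Let $\beta\le1/4$. If $\operatorname{cut}(B)>\phi|B|$ whenever $\beta n\le|B|\le3n/4$, there is a $\phi$-core of size at least $(1-\beta)n$.*

*Proof.* Let $B_0$ maximise $\phi|B|-\operatorname{cut}(B)$ among sets of size at most $3n/4$. The maximum is non-negative, so $|B_0|<\beta n$. Put $\mathcal C=A\setminus B_0$. If $B\subset\mathcal C$ and $|B|\le|\mathcal C|/2$, then $|B\cup B_0|\le3n/4$. Maximality gives

$$
\phi|B|\le\operatorname{cut}(B\cup B_0)-\operatorname{cut}(B_0)\le\sum_{x\in B,\ y\in\mathcal C\setminus B}P_{xy}.\qquad\square
$$

The following lemma is one step of the renormalisation. It reduces the number of leads by a fixed factor, keeps the connectivity, and halves the mean link strength up to a finite-size term.

**Lemma 4.** *Fix $t\in(0,1/4]$ and $\alpha=\alpha(t)$. There are $T,C,s_*>0$, depending only on $t$, with the following property. Suppose that a state has $s=\Psi/n\le s_*$, that $\tau_x\ge t+2s^{1/4}$ for all $x$, and that $\mathcal C$ is a $t/16$-core with $|\mathcal C|\ge n/2$. Let $R$ contain each lead independently with probability $e^{-T}$.*

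*Then there is a procedure ending with open leads $A'\subset R$, and an event of success of probability at least $1-Cs^{1/32}$, on which:*

- *$|S'_{xx}-S_{xx}|\le s^{1/4}$ for all $x\in A'$;*
- *the new state has a $t/16$-core $\mathcal C'$ with $|\mathcal C'|\ge|A'|/2$ and $|\mathcal C'|\ge(1-s^{1/32})e^{-T}|\mathcal C|$.*

*Moreover $s'=\Psi'/|A'|$ satisfies $\mathbb E[s';\text{success}]\le s/2+Cn^{-\alpha}$.*

*Proof.* Set $\gamma=t^2/512$, $\delta=1/(36\Lambda(t))$ and $e^{-u_0}=\gamma\delta^2/6$. Choose $T>u_0$ with

$$
e^{-(1+\alpha/2)(T-u_0)}\le e^{-T}/16 .
$$

We take $s_*$ as small as needed. Since $J_x\ge t^{1+\alpha}n^{-\alpha}$, we then have $n\ge1/s$. Initially $\Phi=\Psi=sn$.

*The procedure.* Give each lead an exponential clock of rate one, and close the lead when its clock rings. We stop at time $T$, so $R$ is the set of leads whose clocks have not rung by then. Call an open lead *flagged* if any of the following holds:

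- it is outside $\mathcal C$;
- its diagonal entry differs from its initial value by more than $s^{1/4}$;
- its current $J_x$ exceeds $\theta=s^{15/16}$.

At time zero, and after each ring, close flagged leads one by one until none is left.

An index $u$ denotes the resulting state at time $u$, and quantities without it refer to the initial state. On $A_u$ we have $|\tau^u_x-\tau_x|\le2s^{1/4}$. Thus $\tau_x^u\ge t$, $\Phi_u=\Psi_u$ and $J^u_x\le\theta$. By Lemma 1, the number $F$ of core leads closed because of a flag satisfies

$$
\mathbb EF\le8sn\,(s^{-1/2}+\theta^{-1})\le16s^{1/16}n .\tag{12}
$$

*The network becomes nearly mean-field.* We claim that for each $u\in[u_0,T]$ there is $Z_u\ge0$ with $\mathbb EZ_u\le Cs^{1/8}n$ such that

$$
\mathcal E_u(f)\ge(1-\delta)\min_c\sum_{x\in A_u}\tau_x(f_x-c)^2-Z_u\qquad\text{for all }f\in[-1,1]^{A_u}.\tag{13}
$$

Let $R_u\supset A_u$ be the core leads whose clocks have not rung by time $u$. Put $(Qg)_x=(Pg)_x/\tau_x$ and

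$$
Z'_u=\sup_{g\in[-2,2]^A}\ \sum_{x\in\mathcal C}\big(\mathbf 1_{R_u}(x)-e^{-u}\big)\,\tau_x(Qg)_x^2 .
$$

The map $y\mapsto y^2/\tau_x$ is $4$-Lipschitz for $|y|\le2\tau_x$. Symmetrisation and the contraction inequality [22], with independent signs $\epsilon_x$, give

$$
\mathbb EZ_u'\le8\,\mathbb E\sup_g\sum_{x\in\mathcal C}\epsilon_x(Pg)_x\le16\sum_y\Big(\sum_xP_{xy}^2\Big)^{1/2}\le16s^{1/2}n .
$$

Given $f$, take $\tilde f$ from Lemma 2. Let $\hat f$ minimise $\mathcal E$ among functions equal to $\tilde f$ on $R_u$. It can be chosen with values in $[-1,1]$, and $Q\hat f=\hat f$ outside $R_u$. Let $g$ be $\hat f$ minus its mean over $\mathcal C$. Jensen's inequality gives $\sum_x\tau_x(Qg-g)_x^2\le2\mathcal E(g)$. Together with (11) this yields $\sum_{x\in\mathcal C}\tau_x(Qg)_x^2\le6\mathcal E(g)/\gamma$, and hence

$$
\sum_{x\in R_u}\tau_x(Qg)_x^2\le\delta^2\mathcal E(g)+Z'_u .
$$

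It follows that

$$
\mathcal E(g)=\sum_{x\in R_u}\tau_xg_x(g-Qg)_x\ge\Big(1-\frac\delta2\Big)\sum_{x\in R_u}\tau_xg_x^2-\frac\delta2\,\mathcal E(g)-\frac{Z'_u}{2\delta}.
$$

Since $\mathcal E_u(f)\ge\mathcal E(g)-Z$, this proves (13) with $Z_u=Z+Z'_u/(2\delta)$.

*The links become weaker.* In this part $J_v$, $b^v$, $M_v$ and $\nu$ refer to the state at time $u\in[u_0,T]$, and sums run over $A_u$, which we may assume non-empty. The quadratic form

$$
\mathcal Q(f)=f^TP^uf-\frac{(\sum_x\tau_xf_x)^2}{\sum_x\tau_x}
$$

has norm at most $2$. Put $\tilde Z=Z_u+2s^{1/4}n$. By (13) and homogeneity, every $f$ satisfies $\mathcal Q(f)\le\delta\|f\|^2+\tilde Z\|f\|_\infty^2$.

Take $f=\sum_v\epsilon_vb^v$ with independent signs, and let $f'$ be $f$ with the entries of modulus above $\sqrt\theta/\delta$ set to zero. Averaging over the signs,

$$
\mathbb E_\epsilon\|f\|^2=\Psi_u,\qquad\mathbb E_\epsilon f_x^4\le3\theta J_x,\qquad\mathbb E_\epsilon\|f-f'\|^2\le3\delta^2\Psi_u .
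$$

As $|\mathcal Q(f)-\mathcal Q(f')|\le4\|f\|\,\|f-f'\|$, we get

$$
\sum_v\mathcal Q(b^v)=\mathbb E_\epsilon\mathcal Q(f)\le8\delta\Psi_u+\theta\tilde Z/\delta^2 .
$$

Hölder's inequality gives $(\sum_xb^v_x)^2\le|A_u|^{1-\alpha}$, and $\sum_x\tau_x\ge t|A_u|$. We also have

$$
M_v\le(b^v)^TP^ub^v+\tau^u_v\|\nu\|^2J_v,\qquad\tau_v^u\|\nu\|^2\le\theta^{1/2}J_v/t,
$$

where the second bound uses $\alpha\le1/3$. Therefore

$$
\sum_vM_v\le9\delta\Psi_u+\theta\tilde Z/\delta^2+n^{1-\alpha}/t .
$$

Consider a ring at $v$ together with the flagged closings that follow it. By (10), the weighted arithmetic–geometric mean inequality and Lemma 1, the mean change of $\Phi$ is at most

$$
-(1+\alpha)J_v+\alpha\Lambda(t)M_v+\theta^{1/2}J_v/(8t).
$$

Summing over $v$ and taking expectations, we find on $[u_0,T]$

$$
\frac{d}{du}\mathbb E\Psi_u\le-\Big(1+\frac\alpha2\Big)\mathbb E\Psi_u+C\big(n^{1-\alpha}+s^{17/16}n\big).
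$$

Lemma 1 gives $\mathbb E\Psi_{u_0}\le sn$. Hence

$$
\mathbb E\Psi_T\le e^{-T}sn/16+C\big(n^{1-\alpha}+s^{17/16}n\big).\tag{14}
$$

*The new core.* Put $\beta=s^{1/32}/3$. Declare success if

$$
F\le\beta e^{-T}|\mathcal C|,\qquad|R_T|\ge(1-\beta)e^{-T}|\mathcal C|,\qquad Z_T\le s^{1/16}n .
$$

By (12) and the inequalities of Markov and Chebyshev, failure has probability at most $Cs^{1/32}$. On success, $A'=A_T$ has size at least $(1-2\beta)e^{-T}|\mathcal C|\ge e^{-T}n/4$. The bound on $s'$ follows from (14).

For $|B|\le3|A'|/4$, eq. (13) gives $\operatorname{cut}'(B)\ge t|B|/8-s^{1/16}n$. This exceeds $t|B|/16$ when $|B|\ge\beta|A'|$. Lemma 3 supplies $\mathcal C'$. $\square$

Iteration gives a finite-size criterion. For $R\subset A$, let $S^R$ be the state obtained by closing all leads outside $R$.

**Proposition 5.** *For $\beta,\varepsilon\in(0,1/10]$ there are $s_0>0$ and $k_0<\infty$ with the following property. Suppose that a state satisfies*

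$$
\operatorname{cut}(B)\ge\varepsilon n\quad\text{whenever }\beta n\le|B|\le(1-\beta)n,\tag{15}
$$

*and that $\sum_{x,y}P_{xy}^2\le s_0n$. Let $R$ contain each lead independently with probability $q\in[k_0/n,1]$. Then*

$$
\frac1n\sum_{x\in A}\mathbb E\,\big|S^{R\cup\{x\}}_{xx}-S_{xx}\big|\le22\beta .
$$

*Proof.* Set $t=\varepsilon^2$ and $\alpha=\alpha(t)$. A small $\xi>0$ will be chosen in terms of $\beta$ and $\varepsilon$, and then $k_0\ge1/\xi$ will be chosen large.

*Preparation.* Lemma 3 gives an $\varepsilon$-core of size at least $(1-\beta)n$. Its leads have $\tau_x\ge\varepsilon$. We first use Lemmas 1 and 2 with an auxiliary parameter $t'$ and $\alpha'=\alpha(t')$. By Hölder's inequality the corresponding $\Phi$ is at most $(s_0^{\alpha'}+t'^2)n$. Choose $t'$, and then $s_0$, to make this at most $\xi n$.

Close the leads outside the core, and any lead whose diagonal entry has moved by more than $\xi^{1/4}$, until no such lead is left. With probability at least $1-C\xi^{1/16}$, at most $\xi^{1/4}n$ core leads are lost, the final $\sum P_{xy}^2$ is at most $\xi^{1/2}n$, and $Z\le\xi^{1/16}n$.

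By (11) and Lemma 2, any set $B$ containing at most three quarters of the remaining leads then has cut at least $t|B|/8-Z$. For small $\xi$, Lemma 3 gives a $t/16$-core of size at least $(1-2\beta)n$. All remaining leads have $\tau_x\ge2t$. With the exponent $\alpha$, the value of $\Psi$ per lead is at most $(2\xi^{1/2})^\alpha$. Call this state number $0$.

*Iteration.* Let $L\ge0$ be the least integer with $q':=e^{-LT}\le q$. Let $R_0=A$, and obtain $R_{j+1}$ from $R_j$ by keeping each lead with probability $e^{-T}$. Write $s^{(j)}$ for the value of $\Psi$ per lead in state $j$, and put $\omega=\min(\beta,t/2,s_*^{1/32})$.

For $j<L$ we apply Lemma 4 to state $j$, provided that all earlier steps succeeded and $\sum_{i\le j}(s^{(i)})^{1/32}\le\omega$. Its hypotheses then hold, because the transmissions are at least $2t-2\sum_{i<j}(s^{(i)})^{1/4}$. Whenever state $j$ is reached, its leads lie in $R_j$ and its core has size at least $(1-3\beta)e^{-jT}n$.

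Let $\sigma_j=\mathbb E[s^{(j)};\text{state }j\text{ is reached}]$. Lemma 4 gives $\sigma_{j+1}\le\sigma_j/2+C(e^{-jT}n)^{-\alpha}$. Since $e^{-LT}n\ge e^{-T}k_0$,

$$
\sum_{j\le L}\sigma_j^{1/32}\le C\big(\sigma_0^{1/32}+k_0^{-\alpha/32}\big).
$$

By the inequalities of Jensen and Markov, the iteration stops early with probability at most $C+1/\omega$ times this sum. For $\xi$ small and $k_0$ large, state $L$ is therefore reached with probability at least $1-2\beta$.

Let $A^*\subset R_L$ be its set of leads, or the empty set if it is not reached. Its diagonal entries are within $\xi^{1/4}+\omega\le2\beta$ of the original ones, and $\mathbb E|R_L\setminus A^*|\le5\beta q'n$. The rank bound gives

$$
\mathbb E\sum_{x\in R_L}|S^{R_L}_{xx}-S_{xx}|\le2\beta q'n+4\,\mathbb E|R_L\setminus A^*|\le22\beta q'n .
$$

This is the claim for $q'$. The martingale property and Jensen's inequality extend it to $q\ge q'$. $\square$

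## From expansion of the graph to expansion of the network

We return to the Anderson model and fix a real $E$ with

$$
\limsup_{z\to E,\ \operatorname{Im}z>0}m(z)>m_0>0 .\tag{16}
$$

Our aim is to verify (15). In Lemma 7, Lemma 8(b) and Proposition 9 the density $p\le c_0$ may depend on $N$, but it stays bounded away from zero. The constants do not depend on $p$. Only the threshold for "large $N$" depends on its lower bound.

The first lemma says that neighbouring sites share their waves. It is a quantitative relative of the non-orthogonality of cyclic subspaces used in Ref. [23].

**Lemma 6.** *For each $\kappa>0$ there is $\delta>0$ such that, for every edge $xy$, every $p\in[0,c_0]$ and every $z$ with $\eta\ge0$ and $|z-E|\le1$, the matrix $G=G^{A_p}(z)$ satisfies*

$$
\mathbb P\big(\operatorname{Im}G_{xx}\ge\kappa,\ |\operatorname{Im}G_{xy}|\le\delta\big)\le\kappa+2d^2p .
$$

*Proof.* Remove from $A_p$ the sites within distance two of the edge. This changes $G$ with probability at most $2d^2p$. Let $O$ consist of $x$, $y$ and their neighbours. Then

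$$
G|_{O\times O}=\big(\operatorname{diag}(a)+V|_{O\times O}-z-\Gamma\big)^{-1},
$$

where $\Gamma$ is symmetric, independent of the potentials in $O$, and zero in rows $x$ and $y$.

Each entry of $\Gamma$ is a sum of at most $d^2$ entries of the resolvent $\mathcal G$ of the complement of $O$, at sites that are not leads. The diagonal entries of $\mathcal G$ at such sites are tight by (4). So are the off-diagonal ones, since resampling $a_v$ to $a_v'$ gives

$$
\mathcal G_{uv}^2=(\mathcal G_{uu}-\mathcal G'_{uu})\big(\mathcal G_{vv}+(a_v'-a_v)^{-1}\big).
$$

Suppose the lemma fails along a sequence with $\delta\to0$. Pass to a subsequence on which the graph on $O$ is fixed, $z$ converges, and $\Gamma$ converges in law. The limiting matrix is almost surely invertible. In the limit, therefore, the event $\{\operatorname{Im}G_{xx}\ge\kappa,\ \operatorname{Im}G_{xy}=0\}$ has positive probability.

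Fix $\Gamma$ and eliminate the other sites of $O$. The restriction of $G$ to $\{x,y\}$ is the inverse of

$$
\begin{pmatrix}a_x-\sigma_x&\sigma\\ \sigma&a_y-\sigma_y\end{pmatrix}.
$$

Here $\sigma$ is a rational function of the other potentials, and it tends to $1$ when they all tend to infinity. So $\sigma\neq0$ almost surely. Now

$$
-1/G_{xy}=(a_x-\sigma_x)(a_y-\sigma_y)/\sigma-\sigma .
$$

The imaginary part of this polynomial in $a_x,a_y$ is almost surely non-zero, unless $\sigma,\sigma_x,\sigma_y$ are all real. In that case $\operatorname{Im}G_{xx}=0$. This is a contradiction. $\square$

**Lemma 7.** *Under (16), for each $b>0$ there is $t>0$ such that $\mathbb P(\tau_x(p,E)<t)\le b$ for large $N$.*

*Proof.* Take $z$ with $|z-E|\le1$ and $m(z)\ge m_0$, and first consider the system without leads. Let $X(\kappa)=\{x:\operatorname{Im}G_{xx}(z)\ge\kappa\}$. Changing one potential changes $G(z)$ by at most $2/\eta$ in trace norm. By the Efron–Stein inequality, $\sum_x\min(1,\operatorname{Im}G_{xx})$ has variance $O(N)$ at fixed $z$. Thus $|X(m_0/4)|\ge m_0N/2$ with probability tending to one.

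We have $(\operatorname{Im}G_{xy})^2\le\operatorname{Im}G_{xx}\operatorname{Im}G_{yy}$. So Lemma 6 and (4) provide, for any $\kappa,\iota>0$, a $\kappa'\in(0,\kappa)$ such that the mean number of edges from $X(\kappa)$ to the complement of $X(\kappa')$ is at most $\iota N$. Starting from $\kappa_0=m_0/4$, define $\kappa_1>\kappa_2>\cdots$ in this way.

Fix $b'\le m_0/2$ and $\ell=\lceil2d/(hb')\rceil$. For small $\iota$, with probability at least $1-b'$ each of the first $\ell$ steps has at most $hb'N/2$ such edges. By (1), each step then adds at least $hb'N/(2d)$ sites, until $|X(\kappa_j)|\ge(1-b')N$. Therefore

$$
\limsup_N\mathbb P\big(\operatorname{Im}G_{xx}(z)<\kappa_\ell\big)\le2b',
$$

and $\kappa_\ell$ does not depend on $z$.

By (5) there is then $t>0$, independent of $z$, with $\mathbb P(\tau_x(0,z)<4t)\le b/4$ for large $N$. The martingale property shows that $\tau_x(p,z)$ dominates a conditional expectation of $\tau_x(0,z)$. Hence $\mathbb P(\tau_x(p,z)<2t)\le b/2$. Finally (6) gives $\langle|r_x(p,z)-r_x(p,E)|\rangle\le C|z-E|/p$, and by (16) we may take $z$ as close to $E$ as we wish. $\square$

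For the rest of this section $z=E$. Define the dwell time

$$
Q_x(p)=\sum_y\big|G^{A_p\cup\{x\}}_{yx}\big|^2 .
$$

Let $\mathbf s_x(p)$ be the column $\big(S^{A_p\cup\{x\}}_{yx}\big)_{y\ne x}$, extended by zero. Its squared norm is $\tau_x(p,E)$.

**Lemma 8.** *(a) For $0\le p<p'\le c_0$,*

$$
\mathbb E\big[\|\mathbf s_x(p')-\mathbf s_x(p)\|^2\ \big|\ A_p,(a_y)\big]\le Cp'Q_x(p).
$$

*(b) Under (16), for each $b>0$ there are $\delta_0,p_0>0$ such that $\mathbb P(Q_x(p)<\delta_0/p)\le b$ for $p\le p_0$ and large $N$.*

*Proof.* (a) Let $A=A_p\cup\{x\}$ and $A'=A_{p'}\cup\{x\}$. Let $\varphi$ and $\varphi'$ be the $x$-th columns of $G^A$ and $G^{A'}$. The resolvent identity gives

$$
\varphi'=\varphi+G^{A'}\mathbf 1_{A'\setminus A}(a+i)\varphi .
$$

Since $\|G^{A'}|_{A'\times A'}\|\le1$, the squared norm in the statement is at most $16\sum_{y\in A'\setminus A}|(a_y+i)\varphi_y|^2$. Outside $A$ we have $(a_y-E)\varphi_y=-(V\varphi)_y$, so

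$$
\sum_{y\notin A}|(a_y+i)\varphi_y|^2\le(d+|E|+1)^2Q_x(p).
$$

By (2), each $y\notin A$ belongs to $A'$ with conditional probability at most $(p'-p)/(c_0-p)\le p'/c_0$.

(b) Take $p'=Kp\le c_0$. By (a), the event

$$
Q_x(p)<\delta_0/p,\qquad\|\mathbf s_x(p')-\mathbf s_x(p)\|>\sqrt t/4
$$

has probability at most $CK\delta_0/t$. If instead this distance is at most $\sqrt t/4$ and $\tau_x(p,E)\ge t$, then $A_p$ carries more than half of $\|\mathbf s_x(p')\|^2$. Given $A_{p'}$ and the potentials, each element of $A_{p'}$ lies in $A_p$ with probability $1/K$. So this last event has probability at most $2/K$. Choose $t$ by Lemma 7, then $K$, then $\delta_0$. $\square$

**Proposition 9.** *Under (16), for each $\beta\in(0,1/10]$ there are $\varepsilon\in(0,1/10]$ and $p_0>0$ such that, for $p\le p_0$ and large $N$, the state $S^{A_p}(E)$ satisfies (15) with probability at least $1-\beta$.*

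*Proof.* The argument is in the spirit of sprinkling for percolation on expanders [24]. We show that many sites are coupled to both sides of any cut. A small cut then requires many potentials to be finely tuned.

Write $A=A_p$, $G=G^A$ and $B^c=A\setminus B$. With probability tending to one, $pN/2\le n\le2pN$. For $x\notin A$ let $\mathbf u_x=(G_{vx})_{v\in A}$, and let $\mathbf u_x^B$ be its restriction to $B$. By (3), $\mathbf u_x^*\mathbf u_y=\operatorname{Im}G_{xy}$. We call an event *typical* if it has probability at least $1-\beta/10$. Four such events are used, and none depends on $B$.

*Each side is coupled to many sites.* By Lemma 8(b), for suitable $\delta_0$ and $p_0$, typically all but $\beta n/2$ leads have $Q_v\ge\delta_0/p\ge2$. Then every $B$ with $|B|\ge\beta n$ satisfies

$$
\sum_{x\notin A}\|\mathbf u_x^B\|^2\ge\sum_{v\in B}(Q_v-1)_+\ge\beta\delta_0N/8=:3c_1N .
$$

By (4) and (5), $\langle\operatorname{Im}g_x\,\mathbf 1\{\operatorname{Im}g_x>4/t\}\rangle\le\pi C_0\,\mathbb P(\tau_x<t)$. So Lemma 7 gives $R_1$ such that, typically, the sites with $\|\mathbf u_x\|^2>R_1$ contribute at most $c_1N$ to $\sum_x\|\mathbf u_x\|^2$. It follows that at least $c_2N$ sites have $\|\mathbf u_x^B\|^2\ge c_1$, where $c_2=c_1/R_1$.

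*Many sites are coupled to both sides.* Call $x$ *good* if $x\notin A$, $|a_x|\le R$ and $|G_{xx}|\le R$. Call an edge $xy$ good if its ends are good and $|\operatorname{Im}G_{xy}|\ge\delta_1$. By (4), (5) and Lemmas 6 and 7, we can choose $R$, $\delta_1$ and $p_0$ so that typically at most $\min(1,h)c_2N/8$ edges are bad. Then at most $c_2N/4$ sites are bad.

Put $\kappa=\min(c_1,\delta_1^2/(4R))$ and $X_B=\{x\notin A:\|\mathbf u_x^B\|^2\ge\kappa\}$. Let $\beta n\le|B|\le(1-\beta)n$, and let $X$ be the set of good sites in $X_B\cap X_{B^c}$. We claim that $|X|\ge c_3N$, where $c_3=hc_2/(4d)$.

This is clear if $|X_B\cap X_{B^c}|\ge c_2N/2$. Otherwise both $X_B$ and its complement have at least $c_2N/2$ sites. By (1), at least $hc_2N/4$ good edges join some $x\in X_B$ to some $y\notin X_B$. For such an edge,

$$
\delta_1\le|\mathbf u_x^*\mathbf u_y|\le\sqrt{R\kappa}+\sqrt R\,\|\mathbf u_x^{B^c}\| .
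$$

Thus $x\in X$, and the claim follows.

*The couplings have large rank.* For $y\notin A$ we have $G_{xy}=G^{A\cup\{y\}}_{xy}\big(1-(a_y+i)G_{yy}\big)$. The matrix $G^{A\cup\{y\}}$ is independent of $U_y$. By (3) and (4),

$$
p\sum_y\mathbb E\big|G^{A\cup\{y\}}_{xy}\big|^2=\mathbb E\sum_{y\in A}|G_{xy}|^2=\mathbb E\operatorname{Im}G_{xx}\le\pi C_0+1 .
$$

Hence, for a suitable $C_1$, typically

$$
\sum_{x,y\ \rm good}|\mathbf u_x^*\mathbf u_y|^2\le C_1N/p .
$$

The left side is the squared Hilbert–Schmidt norm of $\sum_{x\ \rm good}\mathbf u_x\mathbf u_x^*$. The same bound therefore holds for the restrictions of the vectors to any subset of $A$.

Let $\mathcal P$ be an independent random set containing each site with probability $\delta_2p$, where $\delta_2=\min\big(1,\kappa^2c_3/(512C_1)\big)$. Put $\ell=\lceil c_3\delta_2pN/2\rceil$. Fix a configuration in the typical events and a set $B$ as above. For large $N$, with probability at least $1/2$ over $\mathcal P$:

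- $|\mathcal P|\le2pN$ and $|X\cap\mathcal P|\ge\ell$;
- the off-diagonal parts of the Gram matrices of $(\mathbf u_x^B)$ and $(\mathbf u_x^{B^c})$, for $x\in X\cap\mathcal P$, have squared Hilbert–Schmidt norm at most $8C_1\delta_2^2pN\le\kappa^2\ell/32$.

Choose $Y\subset X\cap\mathcal P$ of size $\ell$. The two Gram matrices on $Y$ have diagonal entries at least $\kappa$. Each therefore has at most $\ell/8$ eigenvalues below $\kappa/2$. We call a pair $(B,Y)$ with this last property *spread*.

*A small cut needs fine tuning.* Condition on all the $U_x$ and on $\mathcal P$, with $n,|\mathcal P|\le2pN$. Fix $B\subset A$, a set $Y\subset\mathcal P\setminus A$ of size $\ell$, and the potentials outside $Y$. The potentials in $Y$ are then independent with bounded densities. Let $\Omega$ be the set of their values for which $(B,Y)$ is spread and $\operatorname{cut}(B)=\|S_{BB^c}\|_{\rm HS}^2<\varepsilon n$.

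For $a,a'\in\Omega$ the resolvent identity gives

$$
\big\|G_{BY}(a)\,\operatorname{diag}(a'-a)\,G_{YB^c}(a')\big\|_{\rm HS}^2\le\varepsilon n .
$$

Suppose that at least $\ell/2$ entries of $a'-a$ have modulus at least $\rho$. Counting dimensions, this product then has at least $\ell/2-\ell/8-\ell/8$ singular values of size at least $\kappa\rho/2$. Since $n/\ell\le4/(c_3\delta_2)$, this forces $\rho\le C\sqrt\varepsilon$.

Any two points of $\Omega$ thus agree to within $C\sqrt\varepsilon$ in at least half of their coordinates. For small $\varepsilon$ this gives $\mathbb P(\Omega)\le2^\ell(C\sqrt\varepsilon)^{\ell/2}$. There are at most $2^{4pN}$ pairs $(B,Y)$. The probability that the typical events hold and (15) fails is therefore at most

$$
2\cdot2^{4pN}\,2^\ell\,(C\sqrt\varepsilon)^{\ell/2}+o(1).
$$

This tends to zero if $\varepsilon$ is small enough, independently of $p$. $\square$

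## The local resolvent down to the level spacing, and the eigenvectors

We now prove the Theorem. Until part (i) we continue to assume (16).

**A density at which the links are weak.** Raising $p$ by $dp$ turns any given site $y$ from a Cauchy site into a lead with probability $dp$. By (7), closing $y$ increases the mean of $|S_{xx}|^2$ by $P_{xy}^2/\tau_y\ge P_{xy}^2$. Hence

$$
-\frac d{dp}\big\langle|r_x(p,E)|^2\big\rangle\ge\frac1{p^2N}\,\mathbb E\sum_{x,y\in A_p}P_{xy}^2 .
$$

The integral of the left side is at most one. For any $s>0$, $p_0\le c_0$ and $N$ there is therefore a density

$$
p\in[p_0e^{-1/s},p_0]\qquad\text{with}\qquad\mathbb E\sum_{x,y\in A_p}P_{xy}^2\le spN .\tag{17}
$$

**Finitely many leads suffice.** Fix $\beta\in(0,1/10]$. Take $\varepsilon,p_0$ from Proposition 9, then $s_0,k_0$ from Proposition 5 for the pair $(\beta,\varepsilon/2)$. Choose $p$ by (17) with $s=\beta s_0/4$. For large $N$, with probability at least $1-3\beta$, the state $S=S^{A_p}(E)$ has $n\ge pN/2$, satisfies (15), and has $\sum P_{xy}^2\le s_0n/2$.

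Let $z=E$, or let $\eta>0$ and $|z-E|\le r$. Add to $H$ the diagonal matrix with entries $E-\operatorname{Re}z+\eta\,a_y'$, where the $a'_y$ are new independent standard Cauchy variables. Let $\tilde S^A$ be the resulting state at energy $E$. Its average over $a'$ is $S^A(z)$. Unitarity and (6) give

$$
\mathbb E\|\tilde S^{A_p}-S\|_{\rm HS}^2\le2\,\mathbb E\|S^{A_p}(z)-S\|_1\le CrN .
$$

Moreover $\sum_{x,y}|\tilde P_{xy}-P_{xy}|\le2\sqrt n\,\|\tilde S^{A_p}-S\|_{\rm HS}$. Choose $r$ small in terms of $\beta$, $\varepsilon$, $s_0$ and the lower bound on $p$. Then, with probability at least $1-4\beta$, the state $\tilde S^{A_p}$ satisfies the hypotheses of Proposition 5, and its diagonal is on average within $\beta$ of that of $S$.

Put $k=2k_0$. The set $A_{k/N}$ contains each lead of $A_p$ independently with probability $k/(pN)\ge k_0/n$. Apply Proposition 5 and average over $a'$. For large $N$ we obtain, uniformly in these $z$,

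$$
\big\langle|r_x(k/N,z)-r_x(p,E)|\big\rangle\le C\beta,\tag{18}
$$

with $C$ absolute.

**Parts (i) and (ii).** Let $\eta\ge K/N$. The matrix $G^{A_{k/N}}(z)-G(z)$ has rank at most $|A_{k/N}|$ and norm at most $2/\eta$. So its diagonal entries have mean modulus at most $2k/K$.

Combine this with (18) and (5), taking $\beta$ small and then $K$ large. Then $G_{xx}(z)$ is as close in probability as we wish to $g_x(p,E)$, which does not depend on $z$. This proves the estimate in (ii) at every $E$ satisfying (16).

Letting $N\to\infty$ shows that $m(z)$ has a limit as $z\to E$ at such energies. At every other real energy the limit is zero, since (16) fails there for all $m_0$. This proves (i). It also identifies $\mathcal D$ with the set of energies satisfying (16), which completes (ii).

**Part (iii).** Without leads, the eigenvalues with $\psi_j(x)\ne0$ are the solutions of $\Sigma_x(\lambda)=a_x$, and $\psi_j(x)^2=1/\Sigma_x'(\lambda_j)$. Here the prime is the derivative in the energy. Changing variables from $a_x$ to $\lambda$, as in spectral averaging [25], gives

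$$
w_N^>(I,K)=\int_I\big\langle\varrho(\Sigma_x(E))\,\mathbf 1\{\Sigma'_x(E)<N/K\}\big\rangle\,dE,\tag{19}
$$

and likewise for $w_N^\le$. Both measures have densities at most $C_0$. The density of their sum is bounded below on bounded sets. This follows from (2), because $\Sigma_x(E)$ is tight, as in the proof of Lemma 6.

The Schur complement formula gives $Q_x(0)=|G^{\{x\}}_{xx}|^2\,\Sigma_x'(E)\le\Sigma'_x(E)$. Apply Lemma 8(a) with $p=0$ and $p'=k/N$, noting that $\mathbf s_x(0)=0$. Markov's inequality yields

$$
\mathbb P\big(\Sigma'_x(E)<N/K\big)\le\mathbb P\big(\tau_x(k/N,E)<t/2\big)+\frac{Ck}{Kt}.
$$

Let $E\in\mathcal D$ and $b>0$. Choose $t$ by Lemma 7. Then choose $\beta$, and with it $k$, so that (18) makes the first term on the right at most $2b$. Finally let $K\to\infty$. We obtain

$$
\lim_{K\to\infty}\limsup_{N\to\infty}\mathbb P\big(\Sigma'_x(E)<N/K\big)=0 .
$$

The first statement of (iii) follows from (19), by the reverse Fatou lemma and dominated convergence.

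For the second statement put $\bar g=N^{-1}\operatorname{Tr}\operatorname{Im}G(z)$. The spectral representation gives

$$
\int\frac{\eta\;w_N^\le(d\lambda,K)}{|\lambda-z|^2}
\le\big\langle\min\big(\operatorname{Im}G_{xx}(z),K\bar g\big)\big\rangle
\le\big\langle(1+K\bar g)\min\big(1,\operatorname{Im}G_{xx}(z)\big)\big\rangle .
$$

At fixed $z$, the variable $\bar g$ has mean at most $\pi C_0$ and variance tending to zero. So the upper limit of the right side is at most $(1+\pi KC_0)\,m(z)$.

Take any weak-$*$ limit in $L^\infty(\mathbb R)$ of the densities of $w_N^\le(\cdot,K)$, and let $\eta\to0$. By (i), this limit is at most $(1+\pi KC_0)\,m(E)/\pi$ almost everywhere. It therefore vanishes outside $\mathcal D$, which completes the proof. $\square$

## Conclusion

On bounded-degree expanders with disorder satisfying (2), the local resolvent in the usual limit decides whether the eigenvectors are ergodic. Where its imaginary part survives, nothing changes until $\eta$ is of the order of the level spacing, and typical eigenvectors occupy order $N$ sites. Where it vanishes, they occupy $o(N)$ sites. A non-ergodic delocalised phase in these models must therefore have a vanishing typical local density of states, as in the Rosenzweig–Porter model. We do not decide whether a phase of that kind occurs.

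The lower bound in (2) is used in an essential way, since it makes the closing of a lead an exact martingale step. The box distribution simulated in Ref. [4] is therefore covered only after adding a small Cauchy component. Our estimates give no rates, and we make no claim about level statistics or the largest eigenvector components. Proposition 5 uses neither the graph nor the bound on the degrees, so it can be applied to other Hamiltonians with a Cauchy component once its two hypotheses are checked at a single scale.
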